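# Prescheduled Projection Methods for Inverse-Strongly Monotone Variational Inequalities with an Unknown Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method whose coefficients are all fixed in advance can solve every solvable variational inequality with an inverse-strongly monotone mapping, but its iterates may first move far from the solutions. We determine how far. Let $Q$ be a nondecreasing convex function of $\log L$ with $Q(1)=0$ and $Q(L)/\log L\to\infty$. Such a method can drive the residual to zero for all $(1/L)$-inverse-strongly monotone mappings, $L\ge1$, while magnifying the initial distance to a solution by $O(e^{Q(L)})$, if and only if $\int_1^\infty\sqrt{Q(L)}\,L^{-3/2}\,dL=\infty$. We also find the best order of the residual after $n$ evaluations under this restriction. The upper bounds come from a new recursive projection scheme, which evaluates the mapping only at feasible points. We apply it to equilibrium problems and to common fixed points of a countable family of nonexpansive mappings.

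## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection onto $C$. For $A:C\to H$, we write $\mathrm{VI}(A,C)$ for the set of $x^*\in C$ such that $\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in C$. These points are the zeros of the residual
$$\operatorname{res}(x)=\|x-P_C(x-Ax)\|.$$
The mapping $A$ is $(1/L)$-inverse-strongly monotone if
$$\langle Ax-Ay,x-y\rangle\ge \frac1L\|Ax-Ay\|^2\qquad\forall x,y\in C.\tag{1.1}$$
To find a solution that is also fixed by a nonexpansive mapping $S$, Takahashi and Toyoda [1] used the scheme
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-\lambda_nAx_n),\qquad 0<\lambda_n<2/L.\tag{1.2}$$
Its iterates never move away from a common solution, but a bound for $L$ must be known.

Yao, Liou and Yao [2] let the steps tend to zero instead. Following them, Wangkeeree [3] considered a monotone $L$-Lipschitz mapping $A$, nonexpansive mappings $S_n$, a contraction $f$, the resolvent $T_r$ of an equilibrium problem, and the scheme
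$$\begin{aligned}u_n&=T_{r_n}x_n,\qquad y_n=P_C(u_n-\lambda_nAu_n),\qquad\lambda_n\to0,\\ x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS_nP_C(u_n-\lambda_nAy_n).\end{aligned}\tag{1.3}$$
No condition on its parameters involves $L$. In return, the estimates in [3, Theorem 3.1, Step 1] begin only at an index $N_0$ after which $\lambda_nL$ is small. Before that index the iterates can grow. We call the largest factor by which a method magnifies the initial distance to a solution its *overshoot*, and we ask:

> For the mappings (1.1), what is the smallest overshoot, as a function of $L$, of a convergent method whose coefficients are fixed without knowledge of $L$?

Transient factors that are exponential in $L$ occur in the analysis of gradient methods by Bach and Moulines [4]. The closest result we know is due to Yang, Li, Fatkhullin and He [5]. They proved that a factor exponential in $\eta^2L^2$ is unavoidable for gradient descent with the particular steps $\eta/\sqrt{n+1}$, and they observed a trade-off between this factor and the rate for other power-law steps. When $L$ is known, the optimal residual has order $1/n$ [6, 7]. Adaptive rules can do without $L$ [6], but they are outside our question.

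In this paper we optimize over all methods with fixed coefficients. For the regular functions $Q$ defined in Section 2, we prove that convergence is compatible with overshoot $O(e^{Q(L)})$ exactly when
$$\int_1^\infty\frac{\sqrt{Q(L)}}{L^{3/2}}\,dL=\infty.\tag{1.4}$$
For fixed $L$, the optimal residual after $n$ evaluations then has order $1/\Phi(n)$, where
$$\Phi(n)=\left(\int_1^\infty\frac{\sqrt{\min\{Q(L),n\}}}{L^{3/2}}\,dL\right)^2.\tag{1.5}$$

The usual decreasing steps do not reach (1.4). With nonincreasing steps and $\inf\gamma_n>0$, scheme (1.3) needs the stronger condition $\int_1^\infty Q(L)L^{-2}dL=\infty$ (Remark 3.6), familiar from Bernstein's approximation problem [8]. The integral (1.4) is instead the one in Nikolskii's criterion for cyclicity of the atomic singular inner function [9, 10]. We do not use that criterion. The main difficulty is to attain (1.4) for nonlinear mappings and in the presence of a constraint.

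Several ingredients come from earlier work. The potential in Lemma 2.1 is that of dual averaging [11]. Over-relaxation of compositions of averaged mappings is studied in [12], and recursive long-step schedules in [13]. The accumulated regularization in Theorem 3.2 is taken from [14, 15]. The reduction of lower bounds to polynomials is standard; see [16].

## 2. Preliminaries

For $L\ge1$, let $\mathcal P_L$ be the class of problems $(H,C,A)$ that satisfy (1.1) and $\mathrm{VI}(A,C)\ne\varnothing$. For such a problem, $A$ is $L$-Lipschitz and $\operatorname{res}$ is $3L$-Lipschitz.

A *prescheduled method* starts from $x_0\in C$ and carries out a finite list of operations of three kinds:

* evaluate $A$ at a stored point of $C$;
* project a stored point onto $C$;
* form an affine combination of stored points plus a linear combination of stored values of $A$.

The list and its real coefficients do not depend on the problem or on $x_0$. The method outputs a stored point $\hat x\in C$, and its *cost* is the number of evaluations of $A$. If $C=H$ and $A$ is linear, then $\hat x=p(A)x_0$, where $p$ is a real polynomial with $p(0)=1$ and degree at most the cost.

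We call $Q$ *regular* if
$$Q(L)=\int_1^L\nu(t)\,\frac{dt}{t},\qquad L\ge1,$$
for some nondecreasing unbounded $\nu:[1,\infty)\to[0,\infty)$. This is the assumption stated in the abstract.

For $w\in H$, $y\in C$ and $x=P_Cw$, put
$$\Psi(w,y)=\tfrac12\|w-y\|^2-\tfrac12\|w-x\|^2=\tfrac12\|x-y\|^2+\langle w-x,x-y\rangle.\tag{2.1}$$

**Lemma 2.1.** *Let $w,v\in H$, $x=P_Cw$, $y\in C$ and $t\ge0$.*

(i) *$\Psi(w,y)\ge\frac12\|x-y\|^2$, with equality if $w\in C$.*

(ii) *The point $w_t=x+t(w-x)$ satisfies $P_Cw_t=x$ and $\Psi(w_t,y)\le\max\{1,t\}\Psi(w,y)$.*

(iii) *$\Psi(w,y)-\Psi(w-v,y)=\min_{z\in C}\{\Psi(w,z)+\langle v,z-y\rangle\}$.*

(iv) *$\Psi(w-v,y)\le\Psi(w,y)-\langle v,x-y\rangle+\frac12\|v\|^2$. Hence $w\mapsto\sqrt{2\Psi(w,y)+c}$ is $1$-Lipschitz for every $c\ge0$.*

(v) *If $x^*\in\mathrm{VI}(A,C)$, then $\Psi(w-tAx^*,y)\le\Psi(w,y)+t\langle Ax^*,y-x^*\rangle$.*

*Proof.* The inner product in (2.1) is nonnegative, which gives (i) and (ii). The expression $\Psi(w,z)-\Psi(w-v,z)+\langle v,z\rangle$ does not depend on $z$, and $\min_{z\in C}\Psi(w-v,z)=0$. This gives (iii). By (i), $\Psi(w,z)+\langle v,z-x\rangle\ge-\frac12\|v\|^2$, so (iii) implies the inequality in (iv). The Lipschitz bound follows because $\|x-y\|\le\sqrt{2\Psi(w,y)}$. Finally, (v) is (iii) with $v=tAx^*$, since $\langle Ax^*,z-x^*\rangle\ge0$ on $C$. □

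**Lemma 2.2.** *Let $A$ satisfy (1.1), and let $p\in\mathrm{VI}(A,C)$, $u\in C$ and $\mu>0$. Then $A'=A+\mu(I-u)$ is $\mu$-strongly monotone and $1/(L+\mu)$-inverse-strongly monotone. The unique point $p'$ of $\mathrm{VI}(A',C)$ satisfies*
$$\|p'-u\|^2+\|p'-p\|^2\le\|u-p\|^2.$$

*Proof.* Use $\|a\|^2/L+\|b\|^2/\mu\ge\|a+b\|^2/(L+\mu)$ for the first assertion. Existence and uniqueness of $p'$ are classical for strongly monotone Lipschitz mappings. Adding the variational inequalities for $p$ and $p'$ and using monotonicity gives $\langle p'-u,p-p'\rangle\ge0$. □

**Lemma 2.3.** *Let $P$ be a complex polynomial.*

(i) *If $\deg P\le n$ and $|P|\le1$ on $[0,a]$, then $|P(\zeta)|\le(7r/a)^n$ for $|\zeta|\le r$ and $r\ge a>0$.*

(ii) *If $u\ge0$ is nondecreasing and $\log|P(iy)|\le u(|y|)$ for all real $y$, then*
$$\log|P(\zeta)|\le5\max\{1,|\zeta|\}\int_1^\infty u(y)y^{-2}\,dy.$$

*Proof.* Part (i) follows from Bernstein's inequality $|P(\zeta)|\le\max_\pm|\xi\pm\sqrt{\xi^2-1}|^n$, where $\xi=2\zeta/a-1$. For (ii), put $r=\max\{1,|\zeta|\}$ and majorize $\log|P|$ by its Poisson integral in the left or right half-plane. The kernel is at most $4r/(\pi y^2)$ for $|y|\ge2r$. Hence
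$$\log|P(\zeta)|\le u(2r)+\frac{8r}{\pi}\int_{2r}^\infty \frac{u(y)}{y^2}\,dy\le\Big(2+\frac8\pi\Big)r\int_{2r}^\infty \frac{u(y)}{y^2}\,dy.\qquad□$$

The last two lemmas are needed only in Section 4. There $\phi:C\times C\to\mathbb R$ is a bifunction satisfying:

(A1) $\phi(x,x)=0$;

(A2) $\phi(x,y)+\phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;

(A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

We write $\mathrm{EP}(\phi)=\{x\in C:\phi(x,y)\ge0\ \forall y\in C\}$, and $F(S)$ for the fixed point set of $S$.

**Lemma 2.4** (see [17]). *For $r>0$ and $x\in H$, exactly one point $T_rx\in C$ satisfies $\phi(T_rx,y)+\frac1r\langle y-T_rx,T_rx-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, and $F(T_r)=\mathrm{EP}(\phi)$.*

**Lemma 2.5** (see [18, 19]). *Let $a_n\ge0$, $\eta_n\in(0,1)$ and $\sum\eta_n=\infty$. Then $a_n\to0$ in each of the following cases.*

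(i) *$a_{n+1}\le(1-\eta_n)a_n+c_n$, where $\sum|c_n|<\infty$.*

(ii) *$a_{n+1}\le(1-\eta_n)a_n+\eta_nc_n$, and $\limsup_kc_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$.*

## 3. Main results

We first describe the basic scheme. Numerical constants have not been optimized. Put $K_0=10^6$. Fix a regular $Q$, an integer $n\ge1$ and $\theta\in(0,1]$ such that $\theta\Phi(n)\ge K_0$. For $i\ge1$, define
$$b_i=\frac{\theta}{48}\min\{\nu(4^i),n\},\qquad s_i=\sum_{l\ge i}2^{-l}\sqrt{b_l},\qquad m_i=2^i\sqrt{b_i}\,s_i,\qquad t_i=\frac{s_i^2}{200}.$$
Let $j$ be the first index with $m_j\ge1$. For $i\ge j$, let $M_i$ be the least power of $2$ with $M_i\ge m_i$, and put
$$k_i=M_{i+1}/M_i,\qquad\omega_i=t_i/t_{i+1}.$$
Choose $N$ such that $b_i$ is constant for $i\ge N$, and put $M=M_N$. Define $R_N,\dots,R_j:H\to H$ by
$$\begin{aligned}R_Nw&=w-\frac{t_N}{M}AP_Cw,\\ R_iw&=x+\omega_i\big(R_{i+1}^{k_i}\tilde w-x\big),\qquad\text{where }x=P_Cw,\quad\tilde w=x+\frac{w-x}{\omega_i}.\end{aligned}\tag{3.1}$$
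The scheme computes $R_j^{M_j}x_0$. In doing so it evaluates $A$ at $M$ points $z_1,\dots,z_M$ of $C$.

When $C=H$, the mapping $R_i$ is an over-relaxation of $R_{i+1}^{k_i}$. In general, the over-relaxation is centered at $P_Cw$.

**Theorem 3.1.** *The scheme (3.1) is well defined, and $M\le\theta n$. Let $L\ge1$, let $A:C\to H$ be $1/(2L)$-inverse-strongly monotone, and let $x^*\in\mathrm{VI}(A,C)$ and $x_0\in C$. Then*
$$\max_k\|z_k-x^*\|^2\le e^{\theta Q(L)}\|x_0-x^*\|^2,\tag{3.2}$$
$$\frac1M\sum_{k=1}^M\langle Az_k-Ax^*,z_k-x^*\rangle\le\frac{K_0\,e^{\theta Q(L)}}{\theta\Phi(n)}\|x_0-x^*\|^2.\tag{3.3}$$

*Proof.* The proof has five steps.

*Step 1 (the parameters).* The sequence $b_i$ is nondecreasing and eventually equals $b=\theta n/48$. Thus $s_{i+1}\ge2^{-i}\sqrt{b_i}$, and so $s_i\le2s_{i+1}$. It follows that $1\le\omega_i\le4$ and $m_i\le m_{i+1}$. Also, $m_i=2b$ for $i\ge N$.

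We have $Q(4^l)\le\log4\sum_{i=1}^l\nu(4^i)$, and $t\mapsto\sqrt{\min\{t,n\}}$ is subadditive. Therefore
$$\sqrt{\Phi(n)}\le\sum_{l\ge1}2^{1-l}\sqrt{\min\{Q(4^l),n\}}\le4\sqrt{\log4}\sum_{i\ge1}2^{-i}\sqrt{\min\{\nu(4^i),n\}}.$$
Hence $b\ge s_1^2\ge\theta\Phi(n)/1104\ge1$. So $j$ exists, $j\le N$, and each $k_i$ is a positive integer. Moreover, $m_i\le M_i<2m_i$ for $i\ge j$, and $M<4b\le\theta n$.

Next,
$$s_i^2-s_{i+1}^2\le2^{1-i}\sqrt{b_i}\,s_i=2\cdot4^{-i}m_i.$$
Summing over $i<j$ gives $s_j^2\ge s_1^2-2/3\ge s_1^2/3$. Put $\sigma_i=(t_i-t_{i+1})/M_i$ and $\Sigma_i=\sum_{l\ge i}\sigma_l$. We obtain
$$t_j\ge\frac{\theta\Phi(n)}{K_0},\qquad\Sigma_i\le\frac{4^{-i}}{75}\quad(i\ge j),\qquad\Sigma_N=\frac{t_N}{M}.\tag{3.4}$$
Furthermore, $\log\omega_i\le2(s_i-s_{i+1})/s_{i+1}\le4b_i/m_i$, so
$$M_i\log\omega_i\le8b_i.\tag{3.5}$$

For $i\ge N$ we have $k_i=1$. Since $P_C\tilde w=P_Cw$, increasing $N$ does not change the scheme. We may therefore assume that $L\le4^{N+1}$.

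*Step 2 (location of the evaluation points).* Write
$$a=Ax^*,\qquad g(y)=\langle a,y-x^*\rangle,\qquad V(w)=\Psi(w,x^*),\qquad h_i=t_i/M.$$
Then $g\ge0$ on $C$. A *run of level $i$* is a finite number of consecutive applications of $R_i$, starting from some $w\in H$. If its evaluation points are $z_1,\dots,z_r$, put $\tau=rh_i$ and
$$e=h_i\sum_k(Az_k-a),\qquad E=h_i\sum_k\|Az_k-a\|,\qquad G=h_i\sum_k\langle Az_k-a,z_k-x^*\rangle.$$
Downward induction on $i$ shows that the run ends at $w-h_i\sum_kAz_k=w-\tau a-e$. By the Cauchy–Schwarz inequality and the assumption on $A$,
$$E^2\le2L\tau G.\tag{3.6}$$

We claim that
$$\|z_k-y\|\le\sqrt{2\Psi(w,y)+2\tau g(y)}+E\qquad\forall y\in C,\ 1\le k\le r.\tag{3.7}$$
Unfolding (3.1) shows that $z_k=P_Cw'$, where $w'$ is reached from $w$ by finitely many moves of two types. A move of the first type replaces the current point $v$ by a point of the segment $[P_Cv,v]$. A move of the second type subtracts $hAz_l$, where $l<k$ and $0<h\le h_i$. Each index $l$ is used once.

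Let $\tau'\ge0$ be $\tau$ minus the sum of the coefficients $h$ used so far, and follow the quantity $\sqrt{2\Psi(v,y)+2\tau'g(y)}$. By Lemma 2.1(ii), a move of the first type does not increase it. By Lemma 2.1(v) and (iv), a move of the second type increases it by at most $h\|Az_l-a\|$. Now Lemma 2.1(i) gives (3.7).

*Step 3 (a descent inequality).* Put $\eta_i=1-8L\Sigma_i$. We prove by downward induction that one application of $R_i$ satisfies
$$V(R_iw)\le V(w)-\eta_iG.\tag{3.8}$$
For $i=N$, Lemma 2.1(v) and (iv), together with (3.6), give
$$V(w-h_Na-e)\le V(w-e)\le V(w)-G+\tfrac12\|e\|^2\le V(w)-(1-Lh_N)G.$$
This suffices because $h_N=\Sigma_N$.

Let $i<N$ and $\delta=\omega_i-1\in[0,3]$. Let $\tau,e,E,G$ now refer to the inner run, which consists of $k_i$ applications of $R_{i+1}$ starting from $\tilde w$. Then $\tau=t_{i+1}/M_i$ and $\delta\tau=\sigma_i$. The corresponding quantities for $R_i$ are $\omega_i$ times as large.

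For $z\in C$, put
$$U=\Psi(\tilde w,z)+\tau g(z),\qquad X=\langle e,z-x^*\rangle.$$
The induction hypothesis, summed along the inner run, and Lemma 2.1(iii) give
$$U+X\ge\eta_{i+1}G.\tag{3.9}$$
On the other hand, (3.7) gives
$$X=G+h_{i+1}\sum_k\langle Az_k-a,z-z_k\rangle\ge G-E\sqrt{2U}-E^2,$$
and hence
$$U+4X\ge4G-12E^2.\tag{3.10}$$
Combine (3.9) and (3.10) with the weights $1-\delta/3$ and $\delta/3$. Using $\eta_{i+1}\le1$ and (3.6), we get
$$U+\omega_iX\ge\omega_i\eta_{i+1}G-8L\sigma_iG\ge\eta_i\,\omega_iG.$$
Finally, $\Psi(w,z)\ge\Psi(\tilde w,z)$ and $g(z)\ge0$. So Lemma 2.1(iii) yields
$$V(w)-V(R_iw)=\min_{z\in C}\{\Psi(w,z)+\omega_i\tau g(z)+\omega_iX\}\ge\eta_i\,\omega_iG.$$
This is (3.8) at level $i$.

*Step 4 (growth at the other levels).* Say that $R_i$ has *growth* $\ell\ge1$ if, for every $w$, one application of $R_i$ satisfies
$$V(R_iw)+\tfrac12G\le\ell V(w),\qquad\max_k\|z_k-x^*\|^2\le2\ell V(w).\tag{3.11}$$
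A run of $k$ applications then satisfies the same inequalities with $\ell^k$ in place of $\ell$.

If $L\le4^{i+1}$, then $R_i$ has growth $1$. Indeed, $\eta_i\ge1/2$ by (3.4), so the first inequality follows from (3.8). The second follows by downward induction from Lemma 2.1(i) and $V(\tilde w)\le V(w)$.

We next show that, for any $i<N$, growth $\ell$ of $R_{i+1}$ implies growth $\omega_i^6\ell^{k_i}$ of $R_i$. The bound on the evaluation points is immediate. For the other inequality, put $w^+=R_{i+1}^{k_i}\tilde w$, $x^+=P_Cw^+$ and $\delta=\omega_i-1$. Then
$$R_iw=\big[x^++\omega_i(w^+-x^+)\big]+\delta(x^+-x).$$
By Lemma 2.1(i), $\|x^+-x\|\le\sqrt{2V(w^+)}+\sqrt{2V(w)}$. Parts (ii) and (iv) of that lemma therefore give
$$\sqrt{V(R_iw)}\le(1+2\delta)\sqrt{V(w^+)}+\delta\sqrt{V(w)}.$$
With $G$ referring to the inner run, the Cauchy–Schwarz inequality gives
$$\begin{aligned}V(R_iw)+\tfrac12\omega_iG&\le(1+3\delta)\Big[(1+2\delta)\big(V(w^+)+\tfrac12G\big)+\delta V(w)\Big]\\&\le(1+3\delta)^2\ell^{k_i}V(w)\le\omega_i^6\ell^{k_i}V(w).\end{aligned}$$

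*Step 5 (conclusion).* By Step 4 and (3.5), the mapping $R_j$ has a growth $\ell$ such that
$$M_j\log\ell\le6\sum_{\substack{i\ge j\\4^{i+1}<L}}M_i\log\omega_i\le\theta\sum_{\substack{i\ge 1\\4^{i+1}<L}}\nu(4^i)\le\theta Q(L).$$
Apply (3.11) to the run $R_j^{M_j}x_0$. For this run, $V(x_0)=\frac12\|x_0-x^*\|^2$, and $G$ is $t_j$ times the left side of (3.3). Both assertions now follow from (3.4). □

Regularization turns the mean estimate (3.3) into a bound for the residual.

**Theorem 3.2.** *There is an absolute constant $K_1$ with the following property. For every regular $Q$ and every $n\ge1$, there is a prescheduled method of cost at most $n$ such that, for all $L\ge1$, all problems in $\mathcal P_L$, all $x_0\in C$ and all $x^*\in\mathrm{VI}(A,C)$:*

(i) *the output and all evaluation points lie within $2e^{Q(L)}\|x_0-x^*\|$ of $x^*$;*

(ii) *the output satisfies*
$$\operatorname{res}(\hat x)\le\frac{K_1Le^{Q(L)}}{1+\Phi(n)}\|x_0-x^*\|.$$

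*Proof.* If $\Phi(n)<64K_0$, output $x_0$. Otherwise, put $\mu=16K_0/\Phi(n)$, and let $m\ge1$ be the largest integer with $2^{m+1}\mu\le1$. Starting from $A_0=A$, define
$$\mu_s=2^s\mu,\qquad A_s=A_{s-1}+\mu_s(I-x_{s-1}),\qquad s=1,\dots,m.$$
Here $x_s$ is the mean of the evaluation points of (3.1), applied to $A_s$ from $x_{s-1}$ with $\theta=2^{-s}$. This is allowed because $2^{-s}\Phi(n)/K_0=16/\mu_s\ge1$. The output is $\hat x=x_m$, and the total cost is at most $n$.

Since $\sum\mu_s\le1$, each $A_s$ is $1/(2L)$-inverse-strongly monotone by Lemma 2.2. Let $p_0=x^*$, let $p_s$ be the point of $\mathrm{VI}(A_s,C)$ for $s\ge1$, and put $d_s=\|x_s-p_s\|$. The same lemma gives
$$\|p_s-x_{s-1}\|\le d_{s-1},\qquad\|p_s-p_{s-1}\|\le d_{s-1}.\tag{3.12}$$
By strong monotonicity, convexity of the squared norm and (3.3),
$$d_s^2\le\tfrac1{16}e^{2^{-s}Q(L)}d_{s-1}^2.$$
Thus $d_s\le4^{-s}D$, where $D=e^{Q(L)}d_0$. By (3.2), the evaluation points of stage $s$ lie within $4^{1-s}D$ of $p_s$. By (3.12), their distance from $x^*$ is at most
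$$4^{1-s}D+\sum_{r=1}^s4^{1-r}D\le2D.$$
This proves (i).

Put $v=\sum_{s=1}^m\mu_s(p_m-x_{s-1})$. Then $p_m=P_C(p_m-Ap_m-v)$, so $\operatorname{res}(p_m)\le\|v\|$. By (3.12), $\|p_m-x_{s-1}\|\le\frac{16}3\,4^{-s}D$, whence $\|v\|\le6\mu D$. As $4^{-m}\le4\mu$, we conclude that
$$\operatorname{res}(x_m)\le6\mu D+3L\,4^{-m}D\le18L\mu D.\qquad□$$

The converse needs only linear problems in the plane, and it needs no convexity of $Q$. Take $H=C=\mathbb C$, regarded as a real Hilbert space, with $Ax=\zeta x$, $x_0=1$ and $x^*=0$. This problem belongs to $\mathcal P_L$ exactly when $\zeta$ lies in the disc
$$D_L=\{\zeta:|\zeta-L/2|\le L/2\}.$$

**Theorem 3.3.** *Let $Q:[1,\infty)\to[0,\infty)$ be nondecreasing with $Q(1)=0$, and let $K\ge1$. Suppose that a prescheduled method of cost at most $n$, where $n\ge1$, satisfies $|\hat x|\le Ke^{Q(L)}$ on the planar problems with $\zeta\in D_L$, for every $L\ge1$. Then, on some planar problem in $\mathcal P_1$,*
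$$\operatorname{res}(\hat x)\ge\frac{c}{1+\Phi(n)},$$
*where $c>0$ depends only on $K$.*

*Proof.* Write $\hat x=p(\zeta)$ and $P=p/K$.

*Step 1 (use of the degree).* Let $a=\sup\{L\ge1:Q(L)\le n\}$. Define $q(L)=Q(L)$ for $L<a$, and $q(L)=n(3+\log(L/a))$ for $L\ge a$. If $a<\infty$, then $|P|\le e^n$ on $[0,a]$. So Lemma 2.3(i) shows that
$$\log|P|\le q(L)\quad\text{on }D_L,\qquad L\ge1.$$
The function $q$ is nondecreasing. Since $\int_0^\infty\sqrt{3+s}\,e^{-s/2}ds\le2\sqrt5$, we have
$$I:=\int_1^\infty\sqrt{q(L)}\,L^{-3/2}dL\le3\sqrt{\Phi(n)}.$$

*Step 2 (growth in the plane).* Put
$$\tau=\sup_{\zeta\in\mathbb C}\frac{\log^+|P(\zeta)|}{\max\{1,|\zeta|\}},$$
which is finite. We show that $\sqrt\tau\le106I$. We may assume that $\tau>0$. We may also assume that $q>0$, by adding to $q$ a constant that later tends to zero.

Apply Hadamard's three-circles theorem with center $L/2$ and radii $L/2$ and $L$. On the outer circle, $\log|P|\le3\tau L/2$. For real $y$ with $y^2\le3L^2/4$, we obtain
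$$\log|P(iy)|\le q(L)+\frac{3\tau L}{2}\cdot\frac{\log(1+4y^2/L^2)}{2\log2}\le q(L)+\frac{5\tau y^2}{L}.$$
The last bound also holds for $y^2>3L^2/4$, because then $\max\{1,|y|\}\le5y^2/L$. Lemma 2.3(ii) gives
$$\tau\le5\int_1^\infty \frac{u(y)}{y^2}\,dy,\qquad u(y)=\inf_{L\ge1}\Big\{q(L)+\frac{5\tau y^2}{L}\Big\}.\tag{3.13}$$

For $l\ge0$, put $a_l=2^{-l}\sqrt{q(4^l)}$ and $y_l=4^la_l/\sqrt\tau$. Then $\sum a_l\le I$, and $y_l$ increases to infinity. On $[y_l,y_{l+1}]$, choose $L=4^l$ in the definition of $u$. This interval contributes to the integral at most
$$\frac{q(4^l)}{y_l}+\frac{5\tau y_{l+1}}{4^l}=\sqrt\tau\,(a_l+20a_{l+1}).$$
If $y_0>1$, the choice $L=1$ shows that $[1,y_0]$ contributes at most $a_0^2+5\sqrt\tau\,a_0$. So (3.13) gives $\tau\le5I^2+105I\sqrt\tau$, and the claim follows. In particular, with an absolute constant $K_2$,
$$|p(\zeta)|\le Ke^{K_2\Phi(n)}\qquad\text{for }|\zeta|\le2.\tag{3.14}$$

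*Step 3 (the residual).* Put $\chi(\zeta)=\zeta p(\zeta)$ and $\varepsilon=\max_{D_1}|\chi|>0$. We must bound $\varepsilon$ from below, and we may assume that $\varepsilon\le1$. By (3.14), $|\chi|\le e^B$ on $|\zeta-\frac12|\le1$, where $B=K_2\Phi(n)+\log(2K)$. The three-circles theorem gives
$$|\chi(\zeta)|\le\varepsilon\,(e^B/\varepsilon)^{3s}\qquad\text{for }|\zeta|\le s\le1/3.$$
Take $1/s=3(1+B+\log(1/\varepsilon))$. Cauchy's estimate yields
$$1=|\chi'(0)|\le3e\,\varepsilon\big(1+B+\log(1/\varepsilon)\big)\le3e\big(\varepsilon(1+B)+\sqrt\varepsilon\big).$$
Hence $\varepsilon$ is at least an absolute constant times $1/(1+B)$. □

Together these theorems answer the question of Section 1.

**Corollary 3.4.** *For a regular $Q$, the following are equivalent.*

(i) *Condition (1.4) holds.*

(ii) *There is a sequence of prescheduled methods, each satisfying Theorem 3.2(i), whose residuals tend to zero on every problem in $\bigcup_{L\ge1}\mathcal P_L$.*

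(iii) *There are $K\ge1$ and a sequence of prescheduled methods, each satisfying $|\hat x|\le Ke^{Q(L)}$ on the planar problems with $\zeta\in D_L$ for all $L\ge1$, whose outputs tend to zero for every real $\zeta>0$.*

*Proof.* Under (i), $\Phi(n)\to\infty$, so Theorem 3.2 gives (ii). Clearly (ii) implies (iii). If (i) fails, then $\Phi$ is bounded. By (3.14), the polynomials of the methods in (iii) are then uniformly bounded on $|\zeta|\le2$. They all equal $1$ at the origin, so they all have modulus at least $1/2$ on a common neighborhood of it. Thus (iii) fails. □

Evaluating (1.5) gives the following cases.

**Corollary 3.5.** *Let $Q$ be regular and of the order shown as $L\to\infty$. Among prescheduled methods with overshoot at most $2e^{Q(L)}$ for all $L\ge1$, the best worst-case residual at cost $n$ on each fixed class $\mathcal P_L$, relative to the initial distance, has the following order as $n\to\infty$.*

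| $Q(L)$ | Optimal residual |
|---|---|
| $L^p$, $p>1$ | $n^{-(1-1/p)}$ |
| $L/(\log L)^b$, $0\le b<2$ | $(\log n)^{-(2-b)}$ |
| $L/(\log L)^2$ | $(\log\log n)^{-2}$ |
| $L/(\log L)^b$, $b>2$ | bounded away from zero |

**Remark 3.6.** Consider (1.3) with $H=C=\mathbb R$, $A=tI$, $\phi=0$, $S_n=I$, $f\equiv x_1=1$, $\lambda_n\in(0,1)$, and nonnegative weights with $\alpha_n+\beta_n+\gamma_n=1$. It becomes
$$x_{n+1}=\alpha_n+\big(\beta_n+\gamma_n(1-\lambda_nt+\lambda_n^2t^2)\big)x_n.$$
For $t=1$ we have $0<x_n\le1$ and $x_{n+1}\ge(1-\lambda_n)x_n$. So convergence to the solution requires $\sum\lambda_n=\infty$. This condition is missing from [3, Theorem 3.1], which therefore fails as stated; we do not use that theorem.

Suppose that $\sum\lambda_n=\infty$, that $\lambda_n$ is nonincreasing, and that $\gamma_n\ge\gamma>0$. For $t=L$ we have $x_{n+1}\ge\gamma\lambda_nLx_n$. The logarithm of the overshoot is then at least $\sum_n\log^+(\gamma\lambda_nL)$, and
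$$\int_1^\infty\sum_n\log^+(\gamma\lambda_nL)\,\frac{dL}{L^2}=\gamma\sum_n\lambda_n=\infty.$$
Thus (1.3) with such parameters cannot achieve $Q(L)\asymp L/(\log L)^b$ for $1<b\le2$, although Theorem 3.2 does. Nor can any convergent sequence of prescheduled methods whose overshoot bound covers all monotone $L$-Lipschitz mappings. To see this, apply Lemma 2.3(ii) with $\zeta=iy$ and argue as in Corollary 3.4.

**Remark 3.7.** The upper bounds do need some regularity of $Q$. Let $L_1=1$ and $L_{l+1}=e^{L_l}$, and let $Q(1)=0$ and $Q=L_l$ on $(L_l,L_{l+1}]$. Then (1.4) holds. However, the bounds $|p(L_l)|\le KL_l$ force $p(\zeta)=1+c\zeta$ with $|c|\le K$, so convergence is impossible.

## 4. Applications

We return to the common solution problem of [3], now for inverse-strongly monotone $A$. Let $Q$ be regular and satisfy (1.4). For each $n\ge1$, choose an integer $N_n$ with $\Phi(N_n)\ge8^nK_0$.

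For $u\in C$, apply (3.1) to the mapping $A+I-u$, starting from $u$, with the parameters $N_n$ and $\theta=2^{-n}$. Let $B_nu$ be the mean of its evaluation points. The coefficients of $B_n$ depend only on $Q$ and $n$.

**Theorem 4.1.** *Let $Q$ be regular and satisfy (1.4). Let $A$ satisfy (1.1) for some $L\ge1$, let $\phi$ satisfy (A1)–(A4), and let $f:C\to C$ be a contraction with coefficient $\alpha\in[0,1)$. Let $S_n:C\to C$ be nonexpansive mappings that converge uniformly on bounded sets to a mapping $S$ with $F(S)=\bigcap_nF(S_n)$. Suppose that*
$$\Omega=F(S)\cap\mathrm{VI}(A,C)\cap\mathrm{EP}(\phi)\neq\varnothing.$$
*Starting from $x_1\in C$, define*
$$u_n=T_{r_n}x_n,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nS_nB_nu_n,\tag{4.1}$$
*where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $r_n>0$ satisfy:*

(C1) $\alpha_n+\beta_n+\gamma_n=1$;

(C2) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

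(C3) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(C4) $\liminf r_n>0$.

*Then $x_n$ converges strongly to the point $q=P_\Omega f(q)$. For every $x^*\in\Omega$, all the iterates $x_n$ and all points at which $A$ is evaluated lie within*
$$2e^{Q(L)}\max\Big\{\|x_1-x^*\|,\ \frac{\|f(x^*)-x^*\|}{1-\alpha}\Big\}\tag{4.2}$$
*of $x^*$.*

*Proof.* Let $Ju$ be the point of $\mathrm{VI}(A+I-u,C)$. The resolvent $J:C\to C$ is firmly nonexpansive, and $F(J)=\mathrm{VI}(A,C)$. The set $\Omega$ is closed and convex, so the contraction $P_\Omega f$ has a unique fixed point $q$.

*Step 1 (the bound (4.2)).* Put $\kappa_n=2^{-n}Q(L)$. By (3.3) and strong monotonicity,
$$\|B_nu-Ju\|\le2^{-n}e^{\kappa_n/2}\|u-Ju\|.\tag{4.3}$$
Lemma 2.2 and the Cauchy–Schwarz inequality now give
$$\|B_nu-x^*\|\le\ell_n\|u-x^*\|,\qquad\ell_n=(1+4^{-n}e^{\kappa_n})^{1/2}.$$
In the same way, (3.2) shows that the evaluation points of $B_nu$ lie within $\sqrt2e^{\kappa_n/2}\|u-x^*\|$ of $x^*$. From (4.1),
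$$\|x_{n+1}-x^*\|\le\ell_n\max\Big\{\|x_n-x^*\|,\frac{\|f(x^*)-x^*\|}{1-\alpha}\Big\}.$$
Since $\log\ell_n\le(4^{-n}+\kappa_n)/2$ and $\sqrt2e^{1/6}<2$, induction gives (4.2).

*Step 2 (comparison with the exact resolvent).* Let $v_1=x_1$ and
$$v_{n+1}=\alpha_nf(v_n)+\beta_nv_n+\gamma_nS_nJT_{r_n}v_n.$$
Then
$$\|x_{n+1}-v_{n+1}\|\le\big(1-(1-\alpha)\alpha_n\big)\|x_n-v_n\|+\|B_nu_n-Ju_n\|.$$
The last terms are summable by (4.3) and Step 1. So $x_n-v_n\to0$ by Lemma 2.5(i). In particular, $\{v_n\}$ is bounded.

*Step 3 (convergence of $v_n$).* This part is standard. Put $a_n=\|v_n-q\|^2$, $w_n=T_{r_n}v_n$ and $y_n=Jw_n$. Firm nonexpansiveness and the identity for the squared norm of a convex combination give
$$\gamma_n\big(\|v_n-w_n\|^2+\|w_n-y_n\|^2+\beta_n\|v_n-S_ny_n\|^2\big)\le a_n-a_{n+1}+\alpha_n\|f(v_n)-q\|^2.\tag{4.4}$$
The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ gives
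$$a_{n+1}\le\big(1-(1-\alpha)\alpha_n\big)a_n+2\alpha_n\langle f(q)-q,v_{n+1}-q\rangle.\tag{4.5}$$

Consider a subsequence along which $\liminf(a_{n+1}-a_n)\ge0$. Along it, the three norms on the left of (4.4) tend to zero. Hence $v_{n+1}-v_n$, $w_n-Jw_n$ and $y_n-Sy_n$ tend to zero as well. Adding the defining inequalities of $w_n$ and $T_1w_n$, and using (A2), we also get
$$\|w_n-T_1w_n\|\le\|v_n-w_n\|/r_n\to0.$$
By the demiclosedness principle for $J$, $S$ and $T_1$, every weak cluster point of this subsequence of $\{v_n\}$ lies in $\Omega$. Therefore $\limsup\langle f(q)-q,v_{n+1}-q\rangle\le0$ along the subsequence. Lemma 2.5(ii), applied to (4.5), gives $v_n\to q$. □

By [20, Lemma 3.2], the uniform convergence of $S_n$ on bounded sets follows from the summability condition used in [3].

Condition (1.4) cannot be weakened in Theorem 4.1, whatever prescheduled methods replace the $B_n$. Indeed, when $C=H$, $\phi=0$, $S_n=I$ and $f\equiv x_1$, the iterates of (4.1) are outputs of prescheduled methods, and Corollary 3.4 applies.

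Finally, let $U:C\to C$ be a $\kappa$-strict pseudocontraction, with $0\le\kappa<1$ unknown and $F(U)\ne\varnothing$. Then $A=I-U$ satisfies (1.1) with $L=2/(1-\kappa)$, and $\operatorname{res}(x)=\|x-Ux\|$. Theorems 3.2 and 4.1 therefore apply with $F(U)$ in place of $\mathrm{VI}(A,C)$, and their coefficients do not involve $\kappa$.

## References

[1] W. Takahashi and M. Toyoda, "Weak convergence theorems for nonexpansive mappings and monotone mappings," *Journal of Optimization Theory and Applications*, vol. 118, pp. 417–428, 2003.

[2] Y. Yao, Y.-C. Liou, and J.-C. Yao, "An extragradient method for fixed point problems and variational inequality problems," *Journal of Inequalities and Applications*, Article ID 38752, 2007.

[3] R. Wangkeeree, "An extragradient approximation method for equilibrium problems and fixed point problems of a countable family of nonexpansive mappings," *Fixed Point Theory and Applications*, Article ID 134148, 2008.

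[4] F. Bach and E. Moulines, "Non-asymptotic analysis of stochastic approximation algorithms for machine learning," *Advances in Neural Information Processing Systems*, vol. 24, 2011.

[5] J. Yang, X. Li, I. Fatkhullin, and N. He, "Two sides of one coin: the limits of untuned SGD and the power of adaptive methods," arXiv:2305.12475, 2023.

[6] J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," *Proceedings of Machine Learning Research*, vol. 125, pp. 1428–1451, 2020.

[7] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," *International Conference on Machine Learning*, 2022.

[8] D. S. Lubinsky, "A survey of weighted polynomial approximation with exponential weights," *Surveys in Approximation Theory*, vol. 3, pp. 1–105, 2007.

[9] N. K. Nikolskii, *Selected Problems of Weighted Approximation and Spectral Analysis*, Trudy Matematicheskogo Instituta imeni Steklova, vol. 120, 1974.

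[10] A. Borichev, O. El-Fallah, and A. Hanine, "Cyclicity in weighted Bergman type spaces," arXiv:1304.0994, 2013.

[11] Yu. Nesterov, "Primal-dual subgradient methods for convex problems," *Mathematical Programming*, vol. 120, pp. 221–259, 2009.

[12] P. L. Combettes and I. Yamada, "Compositions and convex combinations of averaged nonexpansive operators," *Journal of Mathematical Analysis and Applications*, vol. 425, pp. 55–70, 2015.

[13] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization," *Mathematical Programming*, 2025.

[14] Z. Allen-Zhu, "How to make the gradients small stochastically: even faster convex and nonconvex SGD," *Advances in Neural Information Processing Systems*, vol. 31, 2018.

[15] L. Chen and L. Luo, "Near-optimal algorithms for making the gradient small in stochastic minimax optimization," *Journal of Machine Learning Research*, vol. 25, 2024.

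[16] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," arXiv:1605.03529, 2016.

[17] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[18] H.-K. Xu, "Viscosity approximation methods for nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 298, pp. 279–291, 2004.

[19] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 742–750, 2012.

[20] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Analysis*, vol. 67, pp. 2350–2360, 2007.
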